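# When Orthogonal Matching Pursuit Fails to Sparsify Control Packets, and How to Repair It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse packetized predictive control uses orthogonal matching pursuit (OMP) to find a short description of an input sequence of length $N$. We ask how far the result can be from the sparsest feasible packet, for single-input plants with the standard Riccati terminal weight. Suppose that the spectral radius $\rho$ exceeds one and that some eigenvalue lies in the annulus $1/\rho<|\lambda|<\rho$. For almost every such plant, state weight and state, OMP returns $\Omega(N)$ nonzero entries as $N\to\infty$, although a bounded number suffices. This holds for every fixed positive tolerance if that eigenvalue is unstable, and for every sufficiently small one otherwise. The cause is column normalization, which makes OMP fill the packet from its far end. If the normalization is omitted and no eigenvalue lies on the unit circle, the sparsity is within a constant factor of the optimum, uniformly in the state, the horizon and the tolerance.

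## I. Introduction

In packetized predictive control (PPC), the controller sends $N$ tentative inputs at a time, and a buffer at the actuator plays them out when later packets are lost [3], [4]. Long bursts of losses call for a large $N$. To keep the packets cheap to encode, Nagahara, Quevedo and Østergaard [1], [2] proposed minimizing the number of nonzero entries subject to a bound on a quadratic cost. They treat this problem with OMP [6]. The algorithm always ends at a feasible packet, which is enough for their stability theorem. Plants with disturbances are studied in [5].

The purpose of this note is to find out whether the packets that OMP returns are in fact sparse. Analytical sparsity bounds are listed as future work in [1], and we know of no comparison between the output of the algorithm and the optimum that it is meant to approximate. We prove two results.

1. Let the plant be unstable with spectral radius $\rho$, and let it have an eigenvalue in $1/\rho<|\lambda|<\rho$. Under explicit generic conditions, and for almost every state, at most two of the first $cN$ selected positions lie in the first half of the packet. As a result, OMP needs $\Omega(N)$ iterations. This holds for any fixed tolerance if that eigenvalue is unstable, and for small tolerances otherwise (Theorem 4). The plant simulated in [1] is covered, and the radius $1/\rho$ in this theorem cannot be lowered (Proposition 10).
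2. If correlations are not divided by the column norms, OMP selects at most a constant times the optimal number of entries, for every plant without eigenvalues on the unit circle (Theorem 9).

OMP is known to fail on specially constructed dictionaries [7]; see also [8] for greedy algorithms in general. Here the failure occurs for generic data, on the dictionary generated by a fixed plant.

The published positive results do not decide the question. The guarantees in [9], [10] depend on the largest squared column norm divided by a restricted smallest eigenvalue. For an unstable plant this ratio is exponential in $N$, with or without normalization. The entropy numbers used in [11] remain exponentially large for the unnormalized dictionary over a linear number of steps. In [12], a different greedy method for sparse quadratic regulation is shown to attain a fraction of the optimal cost reduction, and the guaranteed fraction deteriorates as $\|A\|$ grows. Our upper bound starts from the one-step estimate of [9], [10]. It also uses a triangular determinant argument of the kind developed for reduced bases in [13]; see also [11].

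Section II states the design problem and Section III the two selection rules. Section IV analyzes both rules. Section V gives examples, and Section VI concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|v\|_P^2=v^\top Pv$, and $\|v\|_0$ for the number of nonzero entries. The spectral radius of $A$ is $\rho$. "Almost every" refers to Lebesgue measure. The positive constants $c$ and $C$ may change from line to line. They depend only on $(A,B,Q)$, except in Section IV-A, where they may also depend on the state $x$.

## II. Sparse Packetized Predictive Control

Let $(A,B)$ be a reachable pair with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^n$. For the current state $x$ and a packet $u=(u_0,\dots,u_{N-1})$, the predicted states are
$$x_0=x,\qquad x_{t+1}=Ax_t+Bu_t ,$$
and the cost is
$$J(u)=\sum_{t=1}^{N-1}\|x_t\|_Q^2+\|x_N\|_P^2=\|Gu-Hx\|^2 .$$
Here $Gu-Hx$ stacks the vectors $Q^{1/2}x_1,\dots,Q^{1/2}x_{N-1},P^{1/2}x_N$. The columns of $G$ are $G_0,\dots,G_{N-1}$.

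As in [1], we take $Q>0$ and let $P\ge Q$ solve
$$P=A^\top PA-A^\top PB(B^\top PB)^{-1}B^\top PA+Q. \tag{1}$$
With $K=-(B^\top PB)^{-1}B^\top PA$, the matrix $A+BK$ is Schur stable. The minimizer of $J$ has entries $u_t^\star=K(A+BK)^tx$, which do not depend on $N$. Completing squares gives the excess cost
$$E(u):=J(u)-x^\top(P-Q)x=B^\top PB\sum_{t=0}^{N-1}(u_t-Kx_t)^2=\|G(u-u^\star)\|^2. \tag{2}$$
Given a tolerance $\varepsilon\ge0$, the design problem is
$$S^\star=\min\{\|u\|_0: E(u)\le\varepsilon\}.$$
In [1], $\varepsilon=x^\top\mathcal Ex$ for a design matrix $\mathcal E>0$.

We record two elementary facts. First, applying $Bu_t=x_{t+1}-Ax_t$ with $x=0$ yields
$$G^\top G\ge\alpha I,\qquad \alpha=\lambda_{\min}(Q)\|B\|^2(1+\|A\|)^{-2}. \tag{3}$$
Second, one may follow $u^\star$ for $M$ steps and then steer the state to zero in $n$ steps. By (2), the excess cost is at most $C\|(A+BK)^Mx\|^2$. Hence, for $\varepsilon>0$ and every $N$,
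$$S^\star\le C\log(2+\|x\|^2/\varepsilon). \tag{4}$$
Thus sparse feasible packets exist, and the issue is whether the algorithm finds them.

## III. Greedy Design of Control Packets

OMP starts from $\Sigma_0=\emptyset$. At iteration $k$ it computes the minimizer $u^k$ of $J$ among packets supported in $\Sigma_k$, together with the correlations
$$y^k=G^\top(Gu^k-Hx)=G^\top G(u^k-u^\star).$$
These vanish on $\Sigma_k$. If $E(u^k)\le\varepsilon$, it returns $u^k$. Otherwise it sets $\Sigma_{k+1}=\Sigma_k\cup\{l_k\}$, using one of the following rules. Ties may be broken arbitrarily.

### A. Normalized selection

Algorithm 1 of [2] chooses the single column that best fits the residual, that is,
$$l_k\in\arg\max_l\ |y^k_l|/\|G_l\| . \tag{5}$$
We denote its number of iterations by $T_{\rm n}$.

### B. Unnormalized selection

The alternative, which is the form of OMP studied in [9], is
$$l_k\in\arg\max_l\ |y^k_l| . \tag{6}$$
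We denote its number of iterations by $T_{\rm u}$.

The two rules coincide when the columns have equal norms. For an unstable plant, however, $\|G_l\|$ decreases roughly like $\rho^{-l}$, so (5) gives late inputs an exponentially large advantage.

## IV. Sparsity Analysis

### A. Analysis of normalized OMP

**Assumption 1.** The spectral radius satisfies $\rho>1$, and the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ can be ordered so that the following hold.

- (a) The eigenvalues are nonzero, and the $2n$ numbers $\lambda_i^{\pm1}$ are distinct.
- (b) The eigenvalues of modulus $\rho$ are $\lambda_1,\dots,\lambda_d$. Either $d=1$, or $d=2$ and $\lambda_{1,2}=\rho e^{\pm\mathrm i\omega}$ with $\inf_{j\ge1}j^2|\sin j\omega|>0$.
- (c) $1/\rho<|\lambda_{d+1}|<\rho$.
- (d) If $|\lambda_{d+1}|<1$, then an eigenvector $v$ for $\lambda_{d+1}$ satisfies $B^\top(I-\lambda_{d+1}A^\top)^{-1}Qv\ne0$.

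Conditions (a), (b) and (d) are generic; see Corollary 5. By (a), no eigenvalue lies on the unit circle.

Reachability allows us to scale the eigenvectors $v_i$ so that $B=\sum_iv_i$. Writing $x_t=\sum_ix_t^{(i)}v_i$, we then have
$$x_{t+1}^{(i)}=\lambda_ix_t^{(i)}+u_t,\qquad c\rho^{N-l}\le\|G_l\|\le C\rho^{N-l}. \tag{7}$$
Put $\mu_i=\lambda_i/\rho$. Let $\theta$ be the largest number below $1$ among all $|\lambda_i|^{-1}$, $|\rho\lambda_i|^{-1}$ and $|\mu_i|$.

For $d=2$ we need the following estimate, uniformly in $\phi\in\mathbb R$ and $M\ge1$:
$$\sum_{j=1}^M\max\{|\sin(\phi+j\omega)|,M^{-3}\}^{-1/4}\le CM. \tag{8}$$
Indeed, two distinct indices with $|\sin(\phi+j\omega)|\le\eta$ differ by at least $c\eta^{-1/2}$, by (b). So there are at most $1+CM\eta^{1/2}$ such indices. Summing over dyadic $\eta\in[M^{-3},1]$ gives (8).

The first lemma shows that $d$ nonzero inputs cannot suppress $d+1$ modes. Given indices $s_1<\dots<s_d=s$, consider a packet whose other entries in $[0,s]$ vanish, and set
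$$R=\max_{0\le t\le s+1}\|x_t\|,\qquad Z=\sum_{i=1}^{d+1}|x_{s+1}^{(i)}| .$$
For $d=2$, put $q=s_2-s_1$.

**Lemma 2 (Surviving mode).** *Under Assumption 1, for almost every $x$ there are numbers $\Lambda=\Lambda(s_1,\dots,s_d)\ge1$, independent of $N$, such that every packet as above satisfies*
$$Z\ge c\rho^s(s+1)^{-3},\qquad R\le C\Lambda Z. \tag{9}$$
*For $d=1$ one can take $\Lambda=1$. For $d=2$,*
$$\sum_{0\le s_1<s_2<N}\log^2\Lambda(s_1,s_2)\le CN. \tag{10}$$

*Proof.* Let $d=1$. The vector $(x_{s+1}^{(1)},x_{s+1}^{(2)})$ is the image of $(\rho^s,u_s)$ under the bounded matrix with rows $(\lambda_i\mu_i^sx^{(i)},1)$, $i=1,2$. For almost every $x$, its determinant is nonzero for all $s$, and the modulus of the determinant tends to $\rho|x^{(1)}|>0$. Thus $\rho^s+|u_s|\le CZ$, which gives (9).

Let $d=2$. Now $(x_{s+1}^{(i)})_{i\le3}$ is the image of $(\rho^s,\rho^qu_{s_1},u_s)$ under the bounded matrix with rows $(\lambda_i\mu_i^sx^{(i)},\mu_i^q,1)$. Its determinant is
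$$\lambda_1x^{(1)}\mu_1^s(\mu_2^q-\mu_3^q)-\lambda_2x^{(2)}\mu_2^s(\mu_1^q-\mu_3^q)+\lambda_3x^{(3)}\mu_3^s(\mu_1^q-\mu_2^q). \tag{11}$$
Denote the modulus of (11) by $\Delta$. As a linear function of $x$, (11) has norm bounded below uniformly in $(s_1,s_2)$, because $|\mu_2^q-\mu_3^q|\ge1-|\mu_3|$. Within the unit ball, the set where $\Delta\le s^{-3}$ therefore has measure $O(s^{-3})$. There are $s$ choices of $s_1$ for each $s$. By the Borel–Cantelli lemma and homogeneity, almost every $x$ satisfies $x^{(1)}\neq0$ and $\Delta\ge cs^{-3}$ for all pairs.

Fix such an $x$. Cramer's rule gives
$$\rho^s+\rho^q|u_{s_1}|\le CZ/\Delta,$$
which proves the first inequality in (9). It also gives $\|x_t\|\le C\rho^{-q}Z/\Delta$ for $t\le s_1+1$. Hence
$$|x_t^{(i)}|\le C\theta^qZ/\Delta\qquad(i\ge3,\ s_1<t\le s).$$
Set $\Lambda=1+\theta^q/\Delta$. From $u_s=x_{s+1}^{(3)}-\lambda_3x_s^{(3)}$ we obtain $|u_s|\le C\Lambda Z$. For $i\le2$ and $s_1<t\le s$, we have $|x_t^{(i)}|\le|x_{s+1}^{(i)}-u_s|\le C\Lambda Z$. Together with $x_{s+1}=Ax_s+Bu_s$, these bounds give $R\le C\Lambda Z$.

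It remains to prove (10). The first two terms of (11) have the form $ae^{\mathrm is\omega}+be^{-\mathrm is\omega}$, where $a,b$ depend on $q$ but not on $s$, and $|a|,|b|\ge c$. Their sum has modulus at least $c|\sin(\phi_q+s\omega)|$ for some $\phi_q$. The third term has modulus at most $C\theta^s\le C\Delta$. Thus, for $s<N$,
$$\Delta\ge c\max\{|\sin(\phi_q+s\omega)|,N^{-3}\}.$$
Now use $\log^2\Lambda\le C\theta^{q/4}\Delta^{-1/4}$, sum over $s$ by (8), and then sum over $q$. ∎

Fix $x$ as in Lemma 2. For a support $\Sigma$ with $|\Sigma|\ge d$, let $s_1<\dots<s_d=s$ be its $d$ smallest elements. Define its *front* $L$ as the next element, or as $N$ if there is none. Put
$$h=L-1-s,\qquad \Gamma=\begin{cases}1,&d=1,\\ 1/|\sin q\omega|,&d=2.\end{cases}$$
Adding an index $l$ to $\Sigma$ changes the front to $\min\{L,\max\{l,s\}\}$. The next lemma shows that the front cannot jump across a long gap, whatever has been selected beyond it.

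**Lemma 3 (Slow front).** *Under Assumption 1, there is a constant $C_0$ with the following property. Let $u$ minimize $J$ on $\Sigma$, let $y=G^\top(Gu-Hx)$, and suppose that*
$$h\ge D:=C_0\log(2\Lambda\Gamma).$$
*Then $y\ne0$, and rule (5) lowers the front by at most $C_0$.*

*Proof.* *Step 1: an expression for the correlations.* Define the costates
$$p_N=Px_N,\qquad p_t=Qx_t+A^\top p_{t+1}\quad(1\le t<N),$$
so that $y_l=B^\top p_{l+1}$. By (a), the equation $X=Q+A^\top XA$ has a unique solution, which is symmetric. The vectors $\pi_t=p_t-Xx_t$ satisfy $\pi_t=A^\top\pi_{t+1}+A^\top XBu_t$. Put
$$f_l=\rho^ly_l,\qquad \kappa_i=B^\top Xv_i,\qquad b_i=\rho^{L-1}\pi_L^\top v_i .$$
For $0\le l<L$ we obtain
$$f_l=\sum_i\kappa_i\rho^lx_{l+1}^{(i)}+\rho^l\sum_{a:\,s_a>l}u_{s_a}B^\top XA^{s_a-l}B+\sum_ib_i\mu_i^{L-1-l}. \tag{12}$$
For $0\le j\le h$ this becomes
$$f_{L-1-j}=\sum_i\kappa_i\rho^{L-1}x_L^{(i)}(\rho\lambda_i)^{-j}+\sum_ib_i\mu_i^j. \tag{13}$$
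Take $C_0$ large enough that $h\ge2n$, and let $m=\max_{0\le j<2n}|f_{L-1-j}|$. The $2n$ bases in (13) are distinct. Inverting a fixed Vandermonde matrix gives
$$|\kappa_i|\rho^{L-1}|x_L^{(i)}|+|b_i|\le Cm\quad(1\le i\le n),\qquad \|\pi_L\|\le Cm\rho^{1-L}. \tag{14}$$

*Step 2: the early trajectory is small compared with $m$.* Optimality on $\Sigma$ gives $u_ty_t=0$ for all $t$. Hence $x_t^\top p_t=\|x_t\|_Q^2+x_{t+1}^\top p_{t+1}$, and therefore
$$0\le x_L^\top p_L=x_L^\top Xx_L+x_L^\top\pi_L .$$
Write $x_L=w_++w_-$ along the unstable and stable subspaces of $A$. The matrix $X$ is negative definite on the unstable subspace, since
$$w_+^\top Xw_+=-\sum_{j\ge1}\|A^{-j}w_+\|_Q^2 .$$
It follows that
$$c\|w_+\|^2\le C(\|w_+\|+\|w_-\|)(\|w_-\|+\|\pi_L\|).$$
No input acts in the gap, so $\|w_-\|\le CR$. Consequently
$$\|w_+\|\le C(R+m\rho^{1-L}).$$

If $|\lambda_{d+1}|<1$, then $\kappa_{d+1}\neq0$ by (d), because $Xv_i=(I-\lambda_iA^\top)^{-1}Qv_i$. In that case (14) also gives $|x_L^{(d+1)}|\le Cm\rho^{1-L}$. Since $x_{s+1}^{(i)}=\lambda_i^{-h}x_L^{(i)}$ and $L-1=s+h$, in either case
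$$Z\le C\theta^h(R+m\rho^{-s}).$$
By enlarging $C_0$, we can make $\Lambda\Gamma\theta^h$ smaller than any prescribed constant. Combining the last display with $R\le C\Lambda Z$ and absorbing the term in $R$ gives
$$\rho^sR\le C\Lambda\theta^hm. \tag{15}$$
Since $R\ge\|x\|>0$, we have $m>0$, and so $y\ne0$.

*Step 3: correlations far to the left of the front are small.* For $0\le l<L$, put $j=L-1-\max\{l,s\}$. We bound the three sums in (12).

- If $l\le s$, the first sum is at most $C\rho^sR$ in modulus. If $l>s$, the same bound holds for its terms with $|\rho\lambda_i|\le1$. Its other terms are at most $Cm\theta^j$, by (13) and (14).
- The second sum is at most $C\rho^sR$, since $|u_{s_a}|\le CR$ and $\|A^t\|\le C\rho^t$.
- In the third sum, the terms with $i>d$ are at most $Cm\theta^j$.

With (15), this proves
$$\Big|f_l-\sum_{i\le d}b_i\mu_i^{L-1-l}\Big|\le Cm(\theta^j+\Lambda\theta^h).$$
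At $l=s_1,\dots,s_d$ we have $f_l=0$ and $j=h$. The resulting linear system for $b_1,\dots,b_d$ has coefficients of modulus one. Its determinant has modulus $1$ if $d=1$, and $2|\sin q\omega|$ if $d=2$. Hence $|b_i|\le Cm\Lambda\Gamma\theta^h$ for $i\le d$, and
$$|f_l|\le Cm(\theta^j+\Lambda\Gamma\theta^h),\qquad0\le l<L. \tag{16}$$

By (7), the index $l$ chosen by (5) satisfies $|f_l|\ge cm$. If $l\ge L$, the front does not move. Otherwise, once $C_0$ is large, (16) forces $j\le C$, with $C$ independent of $C_0$. The front drops by $j+1$, which is at most $C_0$ after a final enlargement. ∎

We can now state the main result.

**Theorem 4 (Linear number of iterations).** *Let Assumption 1 hold. For almost every $x$ there are $c>0$ and $\varepsilon_0\in(0,\infty]$ with the following properties.*

1. *For every $N$, at most $d$ of the first $\lfloor cN\rfloor$ indices selected by (5) are smaller than $N/2$.*
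2. *For every fixed $\varepsilon<\varepsilon_0$, we have $T_{\rm n}\ge cN$ for all sufficiently large $N$.*

*If $|\lambda_{d+1}|>1$, then $\varepsilon_0=\infty$.*

*Proof.* Let $L_k$ be the front of $\Sigma_k$ for $k\ge d$, so that $L_d=N$. Divide the iterations $d,\dots,k-1$ into *stages* on which $(s_1,\dots,s_d)$ is constant. These indices never increase, so different stages have different tuples.

Within a stage, an iteration with $h\ge D$ lowers the front by at most $C_0$. The iterations with $h<D$ lower it by at most $D+1$ in total, since the front is still at least $s$ after the last of them. Therefore
$$N-L_k\le C_0k+\sum_{\rm stages}(D+1). \tag{17}$$
For $d=1$, $D$ is constant and the right side is at most $Ck$.

For $d=2$, we have $D^2\le C(\log^2\Lambda+\Gamma^{1/4})$. By (10), the first term sums to at most $CN$. To treat the second, let $t_1>t_2>\cdots$ be the successive values of $s_1$, and put $t_0=N$. The stages with $s_1=t_a$ have distinct values of $q$, all at most $t_{a-1}-t_a$. By (8) and (b), they contribute at most $C(t_{a-1}-t_a)$ to $\sum\Gamma^{1/4}$. Hence $\sum_{\rm stages}D^2\le CN$. There are at most $k$ stages, so (17) and the Cauchy–Schwarz inequality give
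$$N-L_k\le Ck+C\sqrt{kN}.$$
In both cases $L_k\ge N/2$ for $k\le cN$, provided $c$ is small. This proves statement 1.

For statement 2, it suffices to show that for large $N$ every feasible packet has more than $d$ nonzero entries with index below $L'=\lceil N/2\rceil$.

Suppose first that $|\lambda_{d+1}|>1$. If a packet has at most $d$ such entries, cover them by indices $s_1<\dots<s_d<L'$. By (9),
$$\|x_{L'}\|\ge c|\lambda_{d+1}|^{L'-1-s}Z\ge cN^{-3}|\lambda_{d+1}|^{N/2}.$$
Its excess cost therefore exceeds any fixed $\varepsilon$ when $N$ is large.

Suppose next that $|\lambda_{d+1}|<1$. The infinite sequence $u^\star$ has at least $d+1$ nonzero entries. Otherwise, cover its support by a set $\Sigma$ of size $d$. For large $N$, the minimizer on $\Sigma$ is $u^\star$, so that $y=0$, while $h=N-1-s\ge D$. This contradicts Lemma 3. Now let $\varepsilon_0$ be $\alpha$ times the smallest square among the first $d+1$ nonzero entries of $u^\star$. By (2) and (3), a packet with $E(u)<\varepsilon_0$ is nonzero at all of these positions. ∎

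Theorem 4 counts selected positions. For generic data, none of them receives a zero coefficient.

**Corollary 5 (Dense packets).** *Consider triples $(A,B,Q)$ with $Q>0$, $\rho>1$, and an eigenvalue in $1/\rho<|\lambda|<\rho$. For almost every such triple, Assumption 1 holds with any such eigenvalue as $\lambda_{d+1}$. Moreover, for almost every $x$, normalized OMP returns exactly $T_{\rm n}$ nonzero entries. For fixed $0<\varepsilon<\varepsilon_0$, its sparsity is thus $\Theta(N)$, whereas $S^\star=O(1)$.*

*Proof.* Outside a null set, $(A,B)$ is reachable, (a) holds, and only conjugate eigenvalues share a modulus. The condition on $\omega$ holds almost everywhere by the Borel–Cantelli lemma. The expression in (d) is a nonzero linear function of the symmetric matrix $Q$. Thus Assumption 1 holds almost everywhere.

Fix $N$, $\Sigma$ and $l\in\Sigma$. The $l$th entry of the minimizer of $\sum_t(u_t-Kx_t)^2$ on $\Sigma$ is a rational function of $(A,B,P,x)$, defined whenever $B^\top PB\ne0$. It is not identically zero. To see this, let $e_1,e_2$ be the first two coordinate vectors and take
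$$P=I,\qquad B=e_1,\qquad A=(e_2-e_1)e_2^\top,\qquad x=e_2 .$$
Then $Kx_t=1$ for every packet and every $t$, so the entry equals $1$.

The zero sets of these countably many rational functions form a null set. Equation (1) defines a smooth map $(A,B,P,x)\mapsto(A,B,Q,x)$ between spaces of equal dimension, and such a map sends null sets to null sets. Fubini's theorem, Theorem 4 and (4) complete the proof. ∎

### B. Analysis of unnormalized OMP

We now drop Assumption 1. Let $r$ be the largest multiplicity of an eigenvalue of $A$ on the unit circle, with $r=0$ if there is none. Although $\|G\|$ may grow exponentially with $N$, it does so in only a few directions.

**Lemma 6 (Spectrum).** *For every integer $1\le M\le N$, at most $\nu=n\lceil N/M\rceil$ eigenvalues of $G^\top G$ exceed $\beta=CM^{2r}$.*

*Proof.* Divide the horizon into $\lceil N/M\rceil$ blocks of length at most $M$. Consider the packets whose response from $x=0$ vanishes at the end of every block. They form a subspace of codimension at most $\nu$.

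Let $\Pi_+$ be the spectral projection for $|\lambda|>1$, and let $\Pi_-=I-\Pi_+$. On a block $[t_0,t_1]$,
$$x_t=\sum_{t_0\le l<t}A^{t-1-l}\Pi_-Bu_l-\sum_{t\le l<t_1}A^{t-1-l}\Pi_+Bu_l,$$
where negative powers are taken on the range of $\Pi_+$. This convolution has a kernel of $\ell^1$ norm at most $CM^r$. Hence $\|Gu\|^2\le CM^{2r}\|u\|^2$ on the subspace, and the claim follows from the min–max principle. ∎

In the next two lemmas, $\nu$ and $\beta$ are as in Lemma 6, and rule (6) is run until the excess cost vanishes. Put $E_k=E(u^k)$ and $\gamma_k=\|y^k\|_\infty$. Call iteration $k$ *stalled* if
$$E_k-E_{k+1}<\gamma_k^2/(36\beta).$$

**Lemma 7 (Stalls).** *At most $4\nu\log_2(10\nu)$ iterations are stalled.*

*Proof.* Write $G^\top G=F_0+F_1$, where $0\le F_0\le\beta I$, and $F_1\ge0$ has rank at most $\nu$. Let
$$\delta^k=u^{k+1}-u^k,\qquad z^k=y^{k+1}-y^k=F_0\delta^k+F_1\delta^k .$$
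Then $z^k$ vanishes on $\Sigma_k$, and $|z^k_{l_k}|=\gamma_k>0$. Orthogonality gives $\|G\delta^k\|^2=E_k-E_{k+1}$. At a stalled iteration, therefore,
$$\|F_0\delta^k\|\le\sqrt\beta\,\|G\delta^k\|\le\|z^k\|_\infty/6. \tag{18}$$

There is an index $i\in\{l_k,l_{k+1}\}$ with $|z_i^k|\ge\|z^k\|_\infty/3$. Indeed, $\|z^k\|_\infty\le\gamma_k+\gamma_{k+1}$. If $\gamma_{k+1}\le2\gamma_k$, take $i=l_k$. Otherwise the run continues, and $i=l_{k+1}$ satisfies $|z_i^k|\ge\gamma_{k+1}-\gamma_k\ge(\gamma_k+\gamma_{k+1})/3$.

List the first, third, fifth, and subsequent odd-numbered stalled iterations as $k_1<\dots<k_m$, with associated indices $i_1,\dots,i_m$. These indices are distinct, and $i_a\in\Sigma_{k_b}$ for $a<b$. The matrix
$$Y_{ab}=z_{i_a}^{k_b}/\|z^{k_b}\|_\infty$$
is thus lower triangular. Its entries have modulus at most $1$, and its diagonal entries have modulus at least $1/3$. By (18), its squared Frobenius distance from a matrix of rank at most $\nu$ is at most $m/36$.

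We may assume $m>\nu$. Bound the first $\nu$ singular values of $Y$ by $m$, and apply the arithmetic–geometric mean inequality to the squares of the others:
$$9^{-m}\le(\det Y)^2\le m^{2\nu}\Big(\frac{m}{36(m-\nu)}\Big)^{m-\nu}\le(36e\,m^2)^\nu\,36^{-m}.$$
Hence $2^m\le(10m)^\nu$, that is, $m/\nu\le\log_2(10\nu)+\log_2(m/\nu)$. Since $\log_2a\le a/2$ for $a\ge4$, this yields $m\le2\nu\log_2(10\nu)$. The number of stalled iterations is at most $2m$. ∎

The initial cost $E_0$ may be exponential in $N$, so we need a progress estimate that does not involve it.

**Lemma 8 (Progress).** *Let $1\le S\le N$ be an integer and let $\tau=\sum_{l=S}^{N-1}|u_l^\star|$. If $E_k>3\alpha\tau^2/S$, then*
$$k\le216\,\beta S/\alpha+4\nu\log_2(10\nu).$$

*Proof.* The hypothesis implies $u^\star\ne0$. Put $w_l=|u_l^\star|$ and
$$\Psi(\gamma)=\sum_lw_l\max\{2\gamma-\alpha w_l,0\}.$$
At any iteration $j$, we have $E_j=(y^j)^\top(u^j-u^\star)\le\gamma_j\sum_{l\notin\Sigma_j}w_l$. By (3), we also have $E_j\ge\alpha\sum_{l\notin\Sigma_j}w_l^2$. Subtracting the second inequality from twice the first gives $E_j\le\Psi(\gamma_j)$.

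The function $\Psi$ is strictly increasing where it is positive. Let $\psi$ be its inverse on $(0,\infty)$. Every iteration $j$ that is not stalled satisfies
$$\int_{E_{j+1}}^{E_j}\frac{d\xi}{\psi(\xi)^2}\ge\frac{E_j-E_{j+1}}{\gamma_j^2}\ge\frac1{36\beta}.$$
Set $\bar\gamma=\alpha\tau/S$. Treating the terms $l<S$ and $l\ge S$ separately, we find
$$\Psi(\bar\gamma)\le S\bar\gamma^2/\alpha+2\bar\gamma\tau=3\alpha\tau^2/S<E_k$$
and
$$\int_{\Psi(\bar\gamma)}^\infty\frac{d\xi}{\psi(\xi)^2}=\int_{\bar\gamma}^\infty\frac{\Psi'(\gamma)}{\gamma^2}\,d\gamma=\sum_{l:\,w_l>0}\frac{2w_l}{\max\{\bar\gamma,\alpha w_l/2\}}\le\frac{6S}\alpha .$$
So at most $216\beta S/\alpha$ of the iterations $j<k$ are not stalled. Lemma 7 bounds the rest. ∎

**Theorem 9 (Constant-factor approximation).** *Let $(A,B)$ be reachable, let $Q>0$, and let $P$ be as in (1). There is a constant $C=C(A,B,Q)$ such that, for all $x$, $N$ and $\varepsilon\ge0$,*
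$$T_{\rm u}\le C\,S^\star\qquad\text{if } r=0,$$
$$T_{\rm u}\le C\,N^{2r/(2r+1)}\big(S^\star+\log(2N)\big)\qquad\text{if } r\ge1 .$$

*Proof.* If $S^\star=0$, then $T_{\rm u}=0$, so assume $S^\star\ge1$. The windows $U_a=(u_a^\star,\dots,u_{a+n-1}^\star)$ evolve under the companion matrix of the characteristic polynomial of $A+BK$, which is Schur stable. Hence there is an integer $j_0=j_0(A,B,Q)$ with
$$\sum_{l\ge a+j_0}|u_l^\star|\le\|U_a\|/2\qquad\text{for all } a \text{ and } x .$$
Put $S=n(S^\star+1)+j_0\le CS^\star$. If $N\le S$, then $T_{\rm u}\le S$ and we are done.

Otherwise, divide $[0,n(S^\star+1))$ into $S^\star+1$ blocks of length $n$. An optimal packet vanishes on one of them, say $[a,a+n)$. By (2) and (3), $\varepsilon\ge\alpha\|U_a\|^2$. In Lemma 8 we then have $\tau\le\|U_a\|/2$, so that $3\alpha\tau^2/S\le\varepsilon<E_{T_{\rm u}-1}$. It follows that
$$T_{\rm u}\le1+216\,\beta S/\alpha+4\nu\log_2(10\nu).$$
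Both claims follow from Lemma 6 with $M=\lceil N^{1/(2r+1)}\rceil$. ∎

The comparison in Theorem 9 is made at the same tolerance $\varepsilon$. The stability proof in [1] uses only feasibility of the packets, as noted in [2, Theorem 5.1]. It therefore remains valid when (5) is replaced by (6).

## V. Examples

Consider first the fourth-order plant of [1, Section V], whose eigenvalues are reported as
$$1.5259,\qquad-1.1441,\qquad0.4198,\qquad-0.7724 .$$
Assumption 1 holds for every $Q>0$, with $d=1$ and the unstable eigenvalue $\lambda_2=-1.1441$. For almost every state and every fixed $\varepsilon>0$, Theorems 4 and 9 together with (4) give
$$T_{\rm n}=\Theta(N),\qquad T_{\rm u}=O(1).$$
These are statements about $N\to\infty$. They do not predict the numerical values observed in [1] at $N=10$.

The second example shows that the inner boundary of the annulus is a true threshold.

**Proposition 10 (Sharpness).** *Let $\rho>1$, $-1<\sigma<0$, and*
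$$A=\begin{bmatrix}0&1\\-\rho\sigma&\rho+\sigma\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=I .$$
*If $|\sigma|>1/\rho$, then $T_{\rm n}=\Theta(N)$ for almost every $x$ and all sufficiently small $\varepsilon$, depending on $x$. If $|\sigma|<1/\rho$, then $T_{\rm n}\le2$ on a nonempty open set of states, for all large $N$ and all $\varepsilon\ge0$.*

*Proof.* The eigenvalues are $\rho$ and $\sigma$. An eigenvector for $\sigma$ is $(1,\sigma)^\top$, and $(I-\sigma A)^{-1}B$ is a nonzero multiple of $(\sigma,1)^\top$. Thus (a), (b) and (d) hold throughout the family. The first claim follows from Theorem 4.

Let $|\rho\sigma|<1$. Here $P=\operatorname{diag}(1,2)$ and $(A+BK)^2=0$, and the map $x\mapsto(u_0^\star,u_1^\star)$ is invertible. By (2), $G^\top G=2F^\top F$, where $F$ is lower triangular Toeplitz with entries
$$a_j=(\rho^{j+1}-\sigma^{j+1})/(\rho-\sigma).$$
We may therefore analyze the selections using the columns $\varphi_l$ of $F$ and the target $Fu^\star$. The vector $\chi=\varphi_0-\rho\varphi_1=(\sigma^t)_{0\le t<N}$ has bounded norm.

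Take the open set of states for which the target is a nonzero multiple of $\varphi_0+\eta\chi$, with $\eta\ne0$ small. The distance of $\varphi_0+\eta\chi$ from $\mathbb R\varphi_0$ is at most $|\eta|(1-\sigma^2)^{-1/2}$. By (3), its distance from $\mathbb R\varphi_l$ is at least $|1+\eta|\sqrt{\alpha/2}$ for $l\ge1$. So the first selected index is $0$.

Let $\hat\varphi_l=\varphi_l/\|\varphi_l\|$ and $\zeta_l=\chi^\top\hat\varphi_l$. The second selection maximizes $|\zeta_l-\zeta_0\hat\varphi_0^\top\hat\varphi_l|$. We have $\zeta_l=\rho^{-N}(\rho\sigma)^lb_{N-l}$, where
$$b_M=\rho^M\Big(\sum_{j<M}\sigma^ja_j\Big)\Big(\sum_{j<M}a_j^2\Big)^{-1/2}$$
converges to a positive limit. Hence $\zeta_l/\zeta_0-(\rho\sigma)^l\to0$ uniformly in $l$ as $N\to\infty$. Also $\hat\varphi_0^\top\hat\varphi_1\to1$, because $\chi$ is bounded.

After division by $\zeta_0$, the score of $l=1$ tends to $1+|\rho\sigma|$. Every $l\ge2$ has score at most $1+|\rho\sigma|^2+o(1)$. For large $N$ the second index is therefore $1$, and the excess cost vanishes. ∎

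## VI. Conclusions

For generic unstable single-input plants with an eigenvalue in $1/\rho<|\lambda|<\rho$, normalized OMP loses the sparsity that it was introduced to provide. For almost every state it fills a fixed fraction of a long packet. This happens at any fixed tolerance if that eigenvalue is unstable, and at small tolerances otherwise. Omitting the normalization preserves feasibility and, when no eigenvalue lies on the unit circle, brings the sparsity within a constant factor of the optimum.

We have not determined the limiting fraction of selected entries, nor classified normalized OMP when the annulus contains no eigenvalue. The true growth of $T_{\rm u}$ for plants with poles on the unit circle also remains open.

## References

[1] M. Nagahara, D. E. Quevedo, and J. Østergaard, "Sparse packetized predictive control for networked control over erasure channels," *IEEE Trans. Autom. Control*, vol. 59, 2014. arXiv:1307.8242.

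[2] M. Nagahara, D. E. Quevedo, and J. Østergaard, "Packetized predictive control for rate-limited networks via sparse representation," in *Proc. IEEE CDC*, 2012. arXiv:1308.0002.

[3] A. Bemporad, "Predictive control of teleoperated constrained systems with unbounded communication delays," in *Proc. IEEE CDC*, 1998.

[4] D. E. Quevedo and D. Nešić, "Input-to-state stability of packetized predictive control over unreliable networks affected by packet-dropouts," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[5] M. Barforooshan, M. Nagahara, and J. Østergaard, "Sparse packetized predictive control of disturbed plants over channels with data loss," arXiv:2108.08681.

[6] Y. C. Pati, R. Rezaiifar, and P. S. Krishnaprasad, "Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition," in *Proc. Asilomar Conf. Signals, Systems and Computers*, 1993.

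[7] S. S. Chen, D. L. Donoho, and M. A. Saunders, "Atomic decomposition by basis pursuit," *SIAM J. Sci. Comput.*, vol. 20, 1998.

[8] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, vol. 5, 1996.

[9] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, 2011. arXiv:1005.2249.

[10] S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM J. Optim.*, vol. 20, 2010.

[11] Y. Li and J. W. Siegel, "Entropy-based convergence rates of greedy algorithms," *Math. Models Methods Appl. Sci.*, 2024. arXiv:2304.13332.

[12] S. Nishida and K. Okano, "Sparsity-constrained linear quadratic regulation problem: Greedy approach with performance guarantee," arXiv:2403.16585.

[13] R. DeVore, G. Petrova, and P. Wojtaszczyk, "Greedy algorithms for reduced bases in Banach spaces," *Constr. Approx.*, vol. 37, 2013.
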